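# Minimax Optimal Wasserstein-based Projections for Unpaired Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many inverse problems, the available training signals and measurements are not paired. Wasserstein-based projections (WPs) learn from such data, but their guarantee needs a convex set of true signals and does not bound the reconstruction error. We show that the same iteration, run with convex critics and anchored at a scaled backprojection, solves the unpaired problem optimally. For every compactly supported signal distribution and every linear forward operator, it yields the unique minimax estimator over all joint laws consistent with the data and the noise level. No supervised method has a smaller worst-case error. For bounded measurements, the iterates converge in mean square at the dimension-free rate $O(1/k)$, and we give error bounds for inexact training and finite samples. Noiseless signals from an arbitrary nonconvex set are recovered exactly once the operator is bounded below on that set. On a smooth manifold with Gaussian noise of level $\sigma$, the error is within a factor $1+O(\sigma^2)$ of the Bayes error.

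## 1. Introduction

Tomography, deblurring and many other tasks require estimating a signal that is observed only indirectly. Let $\mathcal X$ and $\mathcal Y$ be finite dimensional Hilbert spaces and let $A:\mathcal X\to\mathcal Y$ be linear. One observes
$$b=Au^\star+\varepsilon, \tag{1.1}$$
where the true signal $u^\star$ has distribution $\mathbb P_{\rm true}$ and $\varepsilon$ is noise. The support $\mathcal M$ of $\mathbb P_{\rm true}$ is loosely called the manifold of true signals. A standard estimate of $u^\star$ is a solution $\tilde u$ of
$$\min_{u\in\mathcal M}\|Au-b\|^2. \tag{1.2}$$
Plug-and-Play (PnP) methods [25] approach such problems by inserting a learned operator into an optimization algorithm.

Heaton, Wu Fung, Lin, Osher and Yin [12] proposed learning the projection $P_{\mathcal M}$ for this purpose from *unpaired* samples. Their WP algorithm alternates between training a Lipschitz critic and taking an anchored step along its gradient. They prove convergence when $\mathcal M$ is convex, every critic is exact, and the law of every iterate projects onto $\mathbb P_{\rm true}$. They leave the use of measurement data inside the scheme as future work. Since signal manifolds are rarely convex, and the projection is only a means of reconstructing $u^\star$, the underlying question is still open:

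<p align="center"><i>How well can signals be reconstructed from unpaired data, and can a provably convergent training scheme do that well?</i></p>

**Contribution.** We answer both parts for the mean squared error, with no convexity or push-forward assumption. We make two changes to WP: the critics are convex, and the anchor is $tA^\top b$ for a scalar $t$.

- The iteration converges at the rate $O(1/k)$ in mean square, even with weak critics (Theorem 3.3).
- For a value of $t$ determined by the unpaired data and the noise level, the limit is the **unique minimax estimator**. Its worst-case error equals that of an oracle who knows the joint law of signals and measurements (Theorem 3.5). This is the main result.
- Recovery is exact and optimally stable whenever $A$ is bounded below on $\mathcal M$ (Theorem 3.6). In contrast, methods that only call $P_{\mathcal M}$ can need exponentially many calls once the restricted condition number exceeds 2 (Proposition 2.1).
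- On smooth manifolds with small Gaussian noise, the limit agrees with both the solution of (1.2) and the Bayes estimator up to $O(\sigma^2)$ (Theorem 3.7).
- Training can be done from finite samples by convex programs, at a rate set by the intrinsic dimension of $\mathcal M$ (Theorem 3.8).

**Outline.** Section 2 describes the method and Section 3 states its guarantees. Section 4 covers related works, Section 5 gives two closed-form illustrations, and Section 6 concludes. Proofs are in Appendix A.

## 2. Wasserstein-based Projections with Convex Critics

We first explain why $P_{\mathcal M}$ is not enough. We then introduce the projection that replaces it and the algorithm that learns it.

### 2.1 Motivation

Suppose that, for some $\alpha>0$ and $\kappa\ge1$,
$$\alpha\|v-v'\|^2\le\|A(v-v')\|^2\le\kappa\alpha\|v-v'\|^2\quad\text{for all }v,v'\in\mathcal M. \tag{2.1}$$
If $\kappa<2$, projected gradient descent recovers $u^\star$ from noiseless data [20, Theorem 1]. No other way of using the projection improves this threshold.

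**Proposition 2.1.** *For each $\kappa>2$ there is $c>0$ with the following property. For every $\ell\in\mathbb N$ there are a linear map $A$ on $\mathbb R^{2\ell+1}$ and a family of compact sets $\mathcal M$ in the ball of radius 2, each satisfying (2.1) and containing a point $u^\star$ with $Au^\star=0$. For any randomized algorithm that accesses $\mathcal M$ only through $Q$ exact evaluations of $P_{\mathcal M}$, there is a set in the family on which its output is within $1/2$ of $u^\star$ with probability at most $(Q+1)e^{-c\ell}$.*

For ill-conditioned problems, training must therefore produce more than $P_{\mathcal M}$.

### 2.2 Projection Background

Throughout, $\mathcal M$ is compact and lies in the ball of radius $R$ about the origin. The law $\mathbb P_b$ of the measurements has a finite second moment. Estimators are elements of the Hilbert space $\mathcal H\triangleq L^2(\mathbb P_b;\mathcal X)$.

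Unpaired data reveal $\mathbb P_b$ and $\mathbb P_{\rm true}$, but not how they are coupled. Let $\Pi$ be the set of joint laws of $(b,u)$ with these marginals. For $\pi\in\Pi$, define the posterior mean and the error of an estimator $T$ by
$$T_\pi(b)\triangleq\mathbb E_\pi[u\mid b],\qquad \mathcal E_\pi(T)\triangleq\mathbb E_\pi\|T(b)-u\|^2.$$
With $m_2\triangleq\mathbb E_{u\sim\mathbb P_{\rm true}}\|u\|^2$, orthogonality gives
$$\mathcal E_\pi(T)=\|T-T_\pi\|_{\mathcal H}^2+m_2-\|T_\pi\|_{\mathcal H}^2. \tag{2.2}$$
Instead of projecting single signals onto $\mathcal M$, we project a whole estimator onto the set of possible posterior means,
$$\mathcal C\triangleq\{T_\pi:\pi\in\Pi\}\subset\mathcal H.$$

This set is convex whatever the shape of $\mathcal M$, and convex critics provide separating hyperplanes for it. Let $\Gamma_c$ be the set of convex 1-Lipschitz functions on $\mathcal X$. The gap of a critic $f$ at an estimator $T$ is
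$$\Delta(f,T)\triangleq\mathbb E_{b\sim\mathbb P_b}[f(T(b))]-\mathbb E_{u\sim\mathbb P_{\rm true}}[f(u)].$$
Evaluating it requires no pairs.

**Lemma 2.2.**

*(i) The set $\mathcal C$ is nonempty, closed and convex. Each $T\in\mathcal C$ satisfies $\|T(b)\|\le R$ almost surely and $\Delta(f,T)\le0$ for all $f\in\Gamma_c$.*

*(ii) Let $u^1\in\mathcal H$ be bounded, $z\triangleq P_{\mathcal C}(u^1)$ and $D\triangleq R+\operatorname{ess\,sup}\|u^1(b)\|$. There is $f^\star\in\Gamma_c$ such that $z(b)=\mathrm{prox}_{Df^\star}(u^1(b))$ almost surely and*
$$\langle u^1-z,T-z\rangle_{\mathcal H}\le D\,\Delta(f^\star,T)\quad\text{for all }T\in\mathcal H. \tag{2.3}$$

This lemma is a form of the structure theorem of Gozlan and Juillet [8, Theorem 1.2]. We include a short proof because we need the constant $D$.

### 2.3 Algorithms

> **Algorithm 1: Training**
>
> 1. Choose an initial reconstruction $u^1\in\mathcal H$, e.g. $u^1(b)=tA^\top b$
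> 2. **for** $k=1,2,\dots$
> 3. $\quad J_k\leftarrow\arg\max_{f\in\Gamma_c}\Delta(f,u^k)$ ◁ Train a convex critic
> 4. $\quad\beta_k\leftarrow\Delta(J_k,u^k)$ ◁ Use its gap as the step size
> 5. $\quad u^{k+1}\leftarrow\frac1{k+1}u^1+\frac k{k+1}\big(u^k-\beta_k\nabla J_k(u^k)\big)$ ◁ Anchored update
> 6. **return** $\{J_k,\beta_k\}$

Here $\nabla J_k$ is any Borel selection of subgradients. To deploy the method on a new measurement $b$, one computes $u^1(b)$ and repeats Line 5 with the stored critics and step sizes. There is no outer optimization loop.

Apart from the critic class and the suggested anchor, this is the training algorithm of [12] with parameters $\mu=(1,0)$, $\tau=0$ and $\gamma_k=1/(k+1)$.

## 3. Convergence and Optimality Analysis

This section states the assumptions and results. The first assumption is used only for convergence of the iteration.

**Assumption 3.1.** The initial reconstruction $u^1$ is bounded. We take $z$, $D$ and $f^\star$ from Lemma 2.2.

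An unbounded $u^1$ can be truncated. Since $P_{\mathcal C}$ is nonexpansive, this moves $z$ by at most the $\mathcal H$-norm of the discarded part.

The second assumption relaxes Lines 3 and 4.

**Assumption 3.2.** There are $\theta\in(0,1]$ and $\eta_k\ge0$ such that, for all $k$, we have $J_k\in\Gamma_c$, $\beta_k\ge0$ and
$$\theta\,\Delta(f^\star,u^k)-\eta_k\le\beta_k\le\Delta(J_k,u^k)+\eta_k.$$

Thus a critic need only achieve a fraction of the gap of one fixed function. Exact training over any subclass of $\Gamma_c$ that contains $0$ and $f^\star$ gives $\theta=1$ and $\eta_k=0$.

**Theorem 3.3 (Convergence).** *Under Assumptions 3.1 and 3.2, for all $k\in\mathbb N$,*
$$\|u^k-P_{\mathcal C}(u^1)\|_{\mathcal H}\le\frac{3D}{\theta\sqrt k}+\Big(\sum_{j<k}\eta_j^2\Big)^{1/2}. \tag{3.1}$$
*The same bound holds if each update is followed by projection onto the ball of radius $D$.*

**Remark 3.4.** Suppose, as in [12], that $\mathcal M$ is convex and $P_{\mathcal M}(u^1)$ has law $\mathbb P_{\rm true}$. Then $P_{\mathcal M}(u^1)\in\mathcal C$ and all elements of $\mathcal C$ take values in $\mathcal M$, so $z=P_{\mathcal M}(u^1)$.

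Without these hypotheses, (2.2) and the projection inequality still give
$$\mathcal E_\pi(z)\le\mathcal E_\pi(u^1)-\|u^1-z\|_{\mathcal H}^2\quad\text{for every }\pi\in\Pi.$$
So the limit is never worse than the initial reconstruction, whatever the forward model. No other estimator guarantees this much improvement, as (2.2) shows when $T_\pi=z$. ◆

We now turn to optimality. For a noise level $\delta$, the joint laws consistent with the available information form the set
$$\Pi_\delta\triangleq\{\pi\in\Pi:\mathbb E_\pi\|Au-b\|^2\le\delta^2\}.$$
The noise may have any distribution and may depend on the signal. If it is uncorrelated with the signal, in the sense that $\mathbb E\langle\varepsilon,Au^\star\rangle=0$, then the marginals determine its level through $\delta^2=\mathbb E\|b\|^2-\mathbb E\|Au^\star\|^2$.

Let $\delta_0$ be the least $\delta$ for which $\Pi_\delta\neq\emptyset$. For $t\ge0$ and $T\in\mathcal H$, set
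$$z_t\triangleq P_{\mathcal C}(tA^\top b),\qquad \Phi(T)\triangleq\mathbb E\|b\|^2+\mathbb E\|Au^\star\|^2-2\langle A^\top b,T\rangle_{\mathcal H}.$$
Both depend only on $A$ and the marginals.

**Theorem 3.5 (Minimax optimality).** *Let $\delta>\delta_0$. If $\Phi(z_0)\le\delta^2$, set $t=0$. Otherwise let $t$ solve $\Phi(z_t)=\delta^2$; a solution exists in $(0,R^2/(\delta^2-\delta_0^2)]$. Then*
$$\max_{\pi\in\Pi_\delta}\mathcal E_\pi(z_t)=\min_{T\in\mathcal H}\max_{\pi\in\Pi_\delta}\mathcal E_\pi(T)=\max_{\pi\in\Pi_\delta}\min_{T\in\mathcal H}\mathcal E_\pi(T)=m_2-\|z_t\|_{\mathcal H}^2, \tag{3.2}$$
*and $z_t$ is the only minimax estimator. For $\delta=\delta_0$, the same holds for $\lim_{t\to\infty}z_t$, which exists in $\mathcal H$.*

The third expression in (3.2) is the worst-case error of a method that is told $\pi$, or equivalently has unlimited paired data. Call the common value $\mathcal E_\delta^\star$. For $\delta>\delta_0$, bounded measurements and exact critics, Theorems 3.3 and 3.5 give the end-to-end guarantee
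$$\max_{\pi\in\Pi_\delta}\mathcal E_\pi(u^k)^{1/2}\le(\mathcal E_\delta^\star)^{1/2}+\frac{3D}{\sqrt k}.$$

The next result bounds the error by the geometry of $\mathcal M$. Define
$$\omega(t)\triangleq\frac12\max_{v,v'\in\mathcal M}\big(\|v-v'\|^2-t\|A(v-v')\|^2\big),\qquad 
\|\varepsilon\|_{\mathcal M}\triangleq\sup_{\substack{v,v'\in\mathcal M\\ Av\ne Av'}}\frac{\langle\varepsilon,A(v-v')\rangle}{\|A(v-v')\|},$$
where an empty supremum is zero.

**Theorem 3.6 (Recovery on nonconvex sets).** *Let (1.1) hold with arbitrary square integrable noise. For all $t\ge0$,*
$$\mathbb E\|z_t(b)-u^\star\|^2\le t\,\mathbb E\|\varepsilon\|^2+\omega(t). \tag{3.3}$$
*If $A$ is injective on $\mathcal M$, then $\omega(t)\to0$ as $t\to\infty$. If the lower bound in (2.1) holds, then*
$$\mathbb E\|z_{1/\alpha}(b)-u^\star\|^2\le\frac{\mathbb E\|\varepsilon\|^2}{\alpha},\qquad 
\mathbb E\|z_{2/\alpha}(b)-u^\star\|^2\le\frac{2\,\mathbb E\|\varepsilon\|_{\mathcal M}^2}{\alpha}. \tag{3.4}$$

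No restriction on $\kappa$ appears. The first constant in (3.4) is optimal: if $u^\star=\pm v$ with equal probability and $\varepsilon=-Au^\star$, then $b=0$ and every estimator has error at least $\|v\|^2=\mathbb E\|\varepsilon\|^2/\alpha$, where $\alpha=\|Av\|^2/\|v\|^2$. The second bound involves only the part of the noise that is aligned with secants of $A\mathcal M$.

Worst-case optimality could come at a price when the noise is benign. For smooth models and small noise, there is no such price to leading order.

**Theorem 3.7 (Bayes efficiency).** *Let $\mathcal M$ be a compact connected $C^\infty$ submanifold of positive dimension without boundary, on which $\mathbb P_{\rm true}$ has a positive $C^\infty$ density. Assume the lower bound in (2.1), and let $\varepsilon\sim N(0,\sigma^2I)$ be independent of $u^\star$. Fix any $t>1/\alpha$. Let $\tilde u$ be a measurable solution of (1.2) and let $u_{\rm B}\triangleq\mathbb E[u^\star\mid b]$. Then, as $\sigma\to0$,*
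$$\|z_t-\tilde u\|_{\mathcal H}+\|z_t-u_{\rm B}\|_{\mathcal H}=O(\sigma^2),\qquad \frac{\mathbb E\|z_t-u^\star\|^2}{\mathbb E\|u_{\rm B}-u^\star\|^2}=1+O(\sigma^2).$$

Finally, Assumption 3.2 can be met from samples. Draw $v_1,\dots,v_N$ independently from $\mathbb P_{\rm true}$ and let $\widehat{\mathbb P}_N$ be their empirical measure. For $c\in[-R,R]^N$, define the critic
$$f_c(x)\triangleq\max\{a+\langle p,x\rangle:\ \|p\|\le1,\ a+\langle p,v_j\rangle\le c_j\text{ for all }j\}.$$
At iteration $k$, draw $S$ fresh measurements $b_i$ and solve
$$\max_{c\in[-R,R]^N}\ \frac1S\sum_{i=1}^Sf_c(u^k(b_i))-\frac1N\sum_{j=1}^Nc_j. \tag{3.5}$$
This is a second-order cone program in $c$ and $S$ pairs $(a_i,p_i)$. Let $\beta_k$ be its value and let $J_k=f_c$ for a maximizer $c$. Follow each update by projection onto the ball of radius $D$.

**Theorem 3.8 (Finite samples).** *Under Assumption 3.1, set*
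$$\eta^2\triangleq\mathbb E\,W_1(\widehat{\mathbb P}_N,\mathbb P_{\rm true})^2+\frac{D^2N\log(2S)}S,\qquad K\triangleq\lceil D/\eta\rceil,$$
*where $W_1$ is the Wasserstein-1 distance. Then $\mathbb E\|u^K-P_{\mathcal C}(u^1)\|_{\mathcal H}^2\le CD\eta$ for an absolute constant $C$.*

The norm here measures performance on new measurements. Suppose $\mathcal M$ is covered by $O(h^{-s})$ balls of radius $h$, with $s>2$. Then $W_1(\widehat{\mathbb P}_N,\mathbb P_{\rm true})$ has mean $O(N^{-1/s})$ [6] and, by bounded differences, variance at most $R^2/N$. Taking $S=N^2$ gives $\eta=O(N^{-1/s})$, independently of the dimensions of $\mathcal X$ and $\mathcal Y$.

**Remark 3.9.** For a continuous nonlinear $A$, apply the method to the signals $(u,A(u))$ and the linear operator $(u,y)\mapsto y$. If $\|A(v)-A(v')\|^2\ge\alpha\|v-v'\|^2$ on $\mathcal M$, Theorem 3.6 with $t=1+1/\alpha$ bounds the error by $(1+1/\alpha)\mathbb E\|\varepsilon\|^2$. ◆

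## 4. Related Works

### 4.1 Learned Projections for Inverse Problems

The lower bound in (2.1) is the set-restricted eigenvalue condition of [3]. It controls global minimizers of (1.2) but does not provide a way to find them. Convergence results for projected gradient descent on general sets [20, 22, 24] additionally require $A$ to be nearly isometric on secants.

A decoder with the first constant in (3.4) exists by Kirszbraun's extension theorem [13], provided $\mathcal M$ is known. Theorem 3.6 shows that adversarial training from unpaired data converges to such a decoder, in the mean square sense.

### 4.2 Adversarial Regularizers

Critics were introduced as regularizers in [15], and convex and weakly convex versions appear in [18, 23]. These works train one critic and study the resulting variational problem. The scheme of [16] retrains unrestricted critics, and its analysis gives a conditional decrease of $W_1$ in one step.

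The methods of [14, 17] learn reconstruction maps from unpaired data through transport objectives. To our knowledge, none of these methods was known to be minimax optimal. Indeed, an optimal transport map $T$ from $\mathbb P_b$ to $\mathbb P_{\rm true}$ for the cost $\|Au-b\|^2$ has $\Phi(T)=\delta_0^2$. By Theorem 3.5, it is not minimax when $\delta_0^2<\delta^2<\Phi(z_0)$.

### 4.3 Convex Order and Optimal Transport

The projection $P_{\mathcal C}$ solves the barycentric weak transport problem of [9]. Its law is the Wasserstein projection in convex order studied in [1, 8]. Convex critics were used to test convex order in [5], and convex order describes what unlinked data sets identify in the regression models of [4].

Equalities between minimax error and maximal Bayes error belong to robust Bayes theory [10]. What is new here is that the minimax estimator for unpaired inverse problems is the projection of a scaled backprojection, that WP computes it, and that it has the recovery properties above.

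### 4.4 Anchored Iterations

Line 5 combines Halpern's iteration [11] with a Polyak-type step [19]. Qualitative convergence of such combinations is well studied, e.g. in [26]. The rate in Theorem 3.3 comes from (2.3), which plays the role of an exact penalty inequality.

## 5. Illustrations

Both examples are computed by hand. We report no numerical experiments.

### 5.1 Step Size Illustration

The stragglers observed in [12] show that the rate in (3.1) is sharp. Let $\mathcal M=\{0\}\subset\mathbb R$, and let $u^1$ equal $1$ with probability $p$ and $0$ otherwise. Then $z=0$ and $D=1$. The critic $J_k=|\cdot|$ is optimal, and we take $\nabla J_k(0)=0$.

The moving mass sits at a point $x_k$ that satisfies $(k+1)x_{k+1}=1+k(1-p)x_k$. Hence $kx_k=(1-(1-p)^k)/p$. For $p=1/k$, this gives $\|u^k-z\|_{\mathcal H}^2=px_k^2\ge(1-1/e)^2/k$.

### 5.2 Toy Illustration

Let $\mathcal M=\{(x,x^2):|x|\le1\}$ and $A(x,y)=x$, with no noise. Then (2.1) holds with $\alpha=1/5$ and $\kappa=5$. The anchors $(5b,0)$ lie on a line, yet Theorem 3.6 says the iterates converge to $(b,b^2)$.

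A convex function whose proximal map performs this recovery is
$$\psi(x,y)=\max_{|p|\le1}\big\{4px-p^2y-2p^2+\tfrac12p^4\big\}.$$
At the point $(b,b^2)$, the value for $p=b$ exceeds the value for any other $p$ by $(b-p)^2\big(2-\tfrac12(b+p)^2\big)\ge0$. Thus $(4b,-b^2)\in\partial\psi(b,b^2)$, which means $\mathrm{prox}_\psi(5b,0)=(b,b^2)$.

## 6. Conclusion

With convex critics, Wasserstein-based projections converge to a projection onto the set of possible posterior means. This set is convex for every signal distribution. Projecting a scaled backprojection onto it gives the exact minimax solution of the unpaired inverse problem and recovers signals on arbitrary nonconvex sets.

Our analysis does not cover unrestricted critics, and we do not claim that the sample rate in Theorem 3.8 is optimal. It also remains to determine for which signal classes $f^\star$ has a small convex network representation.

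## Appendix A. Proofs

We recall the content of each result before its proof.

### Proposition 2.1

*For $\kappa>2$, recovery can require exponentially many projections.*

**Proof.** We build a set with one hidden point (Step 1) and show that projections rarely reveal it (Step 2).

**Step 1.** Fix $\chi\in(0,1/2]$ with $1+(1+2\chi)^2\le\kappa$. Write points of $\mathbb R^\ell\times\mathbb R\times\mathbb R^\ell$ as triples, and let $A$ delete the last entry. For a unit vector $\xi\in\mathbb R^\ell$, set
$$\mathcal M_0=\{(sw,s,w):s=\pm1,\ \|w\|\le\chi\},\quad u^\star=(0,0,(1+\chi)\xi),\quad\mathcal M=\mathcal M_0\cup\{u^\star\}.$$
Let $h$ be the difference of two distinct points of $\mathcal M$. If both lie in $\mathcal M_0$ with the same sign $s$, the last entry of $h$ has norm $\|Ah\|$. Otherwise that entry has norm at most $1+2\chi$, while $\|Ah\|\ge1$. Hence (2.1) holds with $\alpha=1/\kappa$.

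**Step 2.** Call a point $q$ with last entry $\zeta$ *aligned* if $\langle\zeta,\xi\rangle>\frac\chi2\|\zeta\|$. Let $w=\chi\zeta/\|\zeta\|$, with $w=0$ if $\zeta=0$, and let $v_\pm=(\pm w,\pm1,w)\in\mathcal M_0$. If $q$ is not aligned, then
$$\|q-u^\star\|^2-\tfrac12\sum_\pm\|q-v_\pm\|^2\ge2\chi-\chi^2+2\chi\|\zeta\|-2(1+\chi)\langle\zeta,\xi\rangle>0.$$
So $q$ has the same nearest points in $\mathcal M$ and in $\mathcal M_0$.

Draw $\xi$ uniformly and run the algorithm on $\mathcal M_0$, breaking ties lexicographically. Its $Q$ queries and its output are independent of $\xi$. By the spherical cap bound [2, Lemma 2.2], each is aligned with probability at most $e^{-\chi^2\ell/8}$. If none is aligned, the run on $\mathcal M$ is identical, and its output is at distance at least $\sqrt{1-\chi^2/4}>1/2$ from $u^\star$. Averaging over $\xi$ proves the claim. ∎

### Lemma 2.2

*The set $\mathcal C$ is closed and convex, and one convex critic certifies the projection.*

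**Proof.** (i) The set $\Pi$ is nonempty and convex, and $\pi\mapsto T_\pi$ is affine because the marginal $\mathbb P_b$ is fixed. So $\mathcal C$ is nonempty and convex. Both inequalities follow from Jensen's inequality.

Suppose $T_{\pi_j}\to T$ in $\mathcal H$. By tightness, a subsequence of $\pi_j$ converges weakly to some $\pi\in\Pi$. For bounded continuous $\varphi:\mathcal Y\to\mathcal X$, pass to the limit in $\langle\varphi,T_{\pi_j}\rangle_{\mathcal H}=\mathbb E_{\pi_j}\langle\varphi(b),u\rangle$. This gives $T=T_\pi$, so $\mathcal C$ is closed.

(ii) We may assume $D>0$. Set $w=u^1-z$, so that $\|w(b)\|\le D$. The projection inequality gives
$$\langle w,z\rangle_{\mathcal H}=\max_{T\in\mathcal C}\langle w,T\rangle_{\mathcal H}=\max_{\pi\in\Pi}\mathbb E_\pi\langle w(b),u\rangle.$$
By gluing, every coupling of the law of $w(b)$ with $\mathbb P_{\rm true}$ comes from some $\pi\in\Pi$. The right side is therefore an optimal transport value between two compactly supported measures.

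Let $\mathcal W$ be the support of the law of $w(b)$. Kantorovich duality [21, Chapter 1] provides continuous functions $\varphi$ on $\mathcal W$ and $\psi$ on $\mathcal M$ with
$$\varphi(p)+\psi(u)\ge\langle p,u\rangle,\qquad\mathbb E\varphi(w)+\mathbb E_{\mathbb P_{\rm true}}\psi=\langle w,z\rangle_{\mathcal H}.$$
Define $f^\star(x)=D^{-1}\max_{p\in\mathcal W}\{\langle p,x\rangle-\varphi(p)\}$. Then $f^\star\in\Gamma_c$ and $Df^\star\le\psi$ on $\mathcal M$. For any $T\in\mathcal H$,
$$\langle w,T\rangle_{\mathcal H}\le\mathbb E\varphi(w)+D\,\mathbb Ef^\star(T)\le\langle w,z\rangle_{\mathcal H}+D\,\Delta(f^\star,T),$$
which is (2.3).

For $T=z$, part (i) forces equality throughout. Hence $p=w(b)$ attains the maximum defining $f^\star(z(b))$ almost surely. This gives $u^1(b)-z(b)\in D\,\partial f^\star(z(b))$, which is the proximal identity. ∎

### Theorem 3.3

*The iterates satisfy (3.1).*

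**Proof.** We show that a critic step moves toward $z$ (Step 1), bound the pull of the anchor (Step 2), and combine the two (Step 3). Write
$$w=u^1-z,\quad g_k=u^k-\beta_k\nabla J_k(u^k),\quad r_k=\|u^k-z\|_{\mathcal H}^2,\quad L=D/\theta.$$

**Step 1.** Convexity of $J_k$, Lemma 2.2(i) and Assumption 3.2 give
$$\langle\nabla J_k(u^k),u^k-z\rangle_{\mathcal H}\ge\mathbb EJ_k(u^k)-\mathbb EJ_k(z)\ge\Delta(J_k,u^k)\ge\beta_k-\eta_k.$$
Since $\|\nabla J_k\|\le1$ and $\beta_k\ge0$,
$$\|g_k-z\|_{\mathcal H}^2\le r_k-\beta_k^2+2\beta_k\eta_k.$$

**Step 2.** By (2.3), the bound $\|w\|_{\mathcal H}\le D$ and Assumption 3.2,
$$\langle w,g_k-z\rangle_{\mathcal H}\le D\,\Delta(f^\star,u^k)+D\beta_k\le L(2\beta_k+\eta_k).$$

**Step 3.** Line 5 reads $(k+1)(u^{k+1}-z)=w+k(g_k-z)$. Projection onto the ball of radius $D$ cannot increase the distance to $z$. With or without it,
$$\begin{aligned}(k+1)^2r_{k+1}&\le k^2r_k+L^2+2kL\eta_k-(k\beta_k)^2+2(k\beta_k)(2L+k\eta_k)\\&\le k^2r_k+L^2+2kL\eta_k+(2L+k\eta_k)^2\\&\le k^2r_k+(3L+k\eta_k)^2.\end{aligned}$$
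Since $r_1\le L^2$, summation gives $k^2r_k\le\sum_{j=0}^{k-1}(3L+j\eta_j)^2$, where $\eta_0=0$. Minkowski's inequality yields
$$k\sqrt{r_k}\le3L\sqrt k+k\Big(\sum_{j<k}\eta_j^2\Big)^{1/2}.\qquad∎$$

### Theorem 3.5

*The estimator $z_t$ is uniquely minimax, and (3.2) holds.*

**Proof.** We derive an error bound valid for every $t$ (Step 1), choose $t$ (Step 2), exhibit a saddle point (Step 3), and treat $\delta=\delta_0$ (Step 4).

**Step 1.** Expanding the square shows $\Phi(T_\pi)=\mathbb E_\pi\|Au-b\|^2$. In particular $\delta_0^2=\min_{\mathcal C}\Phi$, where the minimum is attained because $\mathcal C$ is weakly compact. The functions $\|T-tA^\top b\|_{\mathcal H}^2$ and $\|T\|_{\mathcal H}^2+t\Phi(T)$ differ by a constant, so
$$z_t=\arg\min_{T\in\mathcal C}\ \|T\|_{\mathcal H}^2+t\Phi(T). \tag{A.1}$$
The optimality condition is $2\langle z_t,T-z_t\rangle_{\mathcal H}+t(\Phi(T)-\Phi(z_t))\ge0$ for all $T\in\mathcal C$. Together with (2.2), it gives, for every $\pi\in\Pi$,
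$$\begin{aligned}\mathcal E_\pi(z_t)&=m_2-\|z_t\|_{\mathcal H}^2-2\langle z_t,T_\pi-z_t\rangle_{\mathcal H}\\&\le m_2-\|z_t\|_{\mathcal H}^2+t\big(\mathbb E_\pi\|Au-b\|^2-\Phi(z_t)\big).\end{aligned} \tag{A.2}$$

**Step 2.** The map $t\mapsto\Phi(z_t)$ is continuous because $P_{\mathcal C}$ is nonexpansive. Comparing $z_t$ in (A.1) with a minimizer of $\Phi$ gives
$$\Phi(z_t)\le\delta_0^2+R^2/t. \tag{A.3}$$
If $\Phi(z_0)>\delta^2$, the intermediate value theorem now gives a root in the stated interval. In both cases of the theorem,
$$\Phi(z_t)\le\delta^2\quad\text{and}\quad t(\delta^2-\Phi(z_t))=0.$$

**Step 3.** By (A.2) and Step 2, $\mathcal E_\pi(z_t)\le m_2-\|z_t\|_{\mathcal H}^2$ for all $\pi\in\Pi_\delta$. Choose $\pi_t\in\Pi$ with $T_{\pi_t}=z_t$. Then $\pi_t\in\Pi_\delta$, and (2.2) gives
$$\mathcal E_{\pi_t}(T)=m_2-\|z_t\|_{\mathcal H}^2+\|T-z_t\|_{\mathcal H}^2\quad\text{for all }T\in\mathcal H.$$
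Thus $(z_t,\pi_t)$ is a saddle point, which proves (3.2). Every $T\ne z_t$ has a strictly larger error under $\pi_t$, which proves uniqueness.

**Step 4.** Let $z_\infty$ be the element of least norm in the closed convex set $\mathcal C_0=\{T\in\mathcal C:\Phi(T)=\delta_0^2\}$. By (A.1), $\|z_t\|_{\mathcal H}\le\|z_\infty\|_{\mathcal H}$. By (A.3), every weak limit point of $z_t$ as $t\to\infty$ lies in $\mathcal C_0$, so it equals $z_\infty$. The norm bound makes the convergence strong.

For $\pi\in\Pi_{\delta_0}$ we have $\langle z_\infty,T_\pi-z_\infty\rangle_{\mathcal H}\ge0$, and hence $\mathcal E_\pi(z_\infty)\le m_2-\|z_\infty\|_{\mathcal H}^2$. The argument of Step 3 now applies to $z_\infty$. ∎

### Theorem 3.6

*The bounds (3.3) and (3.4) hold for arbitrary noise.*

**Proof.** Choose $\pi_t\in\Pi$ with $T_{\pi_t}=z_t$. Given $(u^\star,b)$, draw $v$ and $v'$ independently from $\pi_t(\cdot\mid b)$. Both lie in $\mathcal M$ and have conditional mean $z_t(b)$. Put $a=\mathbb E\|z_t-u^\star\|^2$. Applied to the true joint law, (A.2) reads
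$$a\le\mathbb E\|v-z_t\|^2+t\big(\mathbb E\|\varepsilon\|^2-\mathbb E\|Av-b\|^2\big). \tag{A.4}$$

**Step 1.** We have $\mathbb E\|v-z_t\|^2=\frac12\mathbb E\|v-v'\|^2$ and
$$\mathbb E\|Av-b\|^2\ge\mathbb E\|A(v-z_t)\|^2=\tfrac12\mathbb E\|A(v-v')\|^2.$$
Substituting into (A.4) gives (3.3).

If $A$ is injective on $\mathcal M$, the positive part of $\|x-x'\|^2-t\|A(x-x')\|^2$ decreases to zero on $\mathcal M\times\mathcal M$. Dini's theorem then gives $\omega(t)\to0$. Under the lower bound in (2.1) we have $\omega(1/\alpha)=0$, which proves the first bound in (3.4).

**Step 2.** Let $t=2/\alpha$ and $q=\|A(v-u^\star)\|$. Then
$$\|\varepsilon\|^2-\|Av-b\|^2=2\langle\varepsilon,A(v-u^\star)\rangle-q^2\le2\|\varepsilon\|_{\mathcal M}\,q-q^2.$$
Conditional independence gives $a+\mathbb E\|v-z_t\|^2=\mathbb E\|v-u^\star\|^2\le\mathbb Eq^2/\alpha$. Adding $a$ to both sides of (A.4) yields
$$2a\le\frac1\alpha\mathbb E\big[4\|\varepsilon\|_{\mathcal M}\,q-q^2\big]\le\frac4\alpha\mathbb E\|\varepsilon\|_{\mathcal M}^2.\qquad∎$$

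### Theorem 3.7

*For smooth models, $z_t$, $\tilde u$ and $u_{\rm B}$ agree up to $O(\sigma^2)$.*

**Proof.** We set up the geometry (Step 1) and show that $\tilde u$ is close to $u_{\rm B}$ and has nearly the true law (Step 2). We then compare $\tilde u$ with $z_t$ (Step 3) and conclude (Step 4). Constants may depend on everything except $\sigma$.

**Step 1.** By (2.1), $A$ maps $\mathcal M$ diffeomorphically onto a compact connected submanifold $\mathcal S\subset\mathcal Y$. The law of $Au^\star$ has a smooth positive density $p$ on $\mathcal S$.

Since $\mathcal S$ has positive reach [7], there is $\rho>0$ with two properties. First, $(y,n)\mapsto y+n$ is a diffeomorphism on normal vectors with $\|n\|<\rho$. Second, $|\langle n,y'-y\rangle|\le\|n\|\|y'-y\|^2/(2\rho)$ for all $y,y'\in\mathcal S$ and all $n$ normal at $y$.

Put $\tilde y=A\tilde u$ and $n=b-\tilde y$, which is normal at $\tilde y$. For all $y\in\mathcal S$,
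$$\Big(1-\frac{\|n\|}\rho\Big)\|y-\tilde y\|^2\le\|y-b\|^2-\|n\|^2\le\Big(1+\frac{\|n\|}\rho\Big)\|y-\tilde y\|^2. \tag{A.5}$$
Fix $\lambda\in(0,1)$ with $t\alpha(1-\lambda)>1$, and let $G$ be the event $\|n\|<\lambda\rho$. Since $\|n\|\le\|\varepsilon\|$, Gaussian tails give $\mathbb E[(1+\|n\|)\mathbf 1_{G^c}]=O(\sigma^4)$.

**Step 2.** We use Laplace's method. For a smooth amplitude $a$ and a smooth phase $\phi$ in $d$ variables with a unique, nondegenerate, interior minimizer $x_0$,
$$(2\pi\sigma^2)^{-d/2}\int a\,e^{-(\phi-\phi(x_0))/2\sigma^2}=\frac{a(x_0)}{\det(\frac12\nabla^2\phi(x_0))^{1/2}}+O(\sigma^2).$$
On compact domains, this is uniform over compact smooth families.

The posterior density of $Au^\star$ is proportional to $p(y)e^{-\|y-b\|^2/2\sigma^2}$. On $G$, its phase has a uniformly nondegenerate minimum at $\tilde y$ by (A.5). Apply the formula to the numerator and denominator of the posterior mean of $u^\star=(A|_{\mathcal M})^{-1}(y)$. This gives $u_{\rm B}=\tilde u+O(\sigma^2)$ on $G$. Both estimators are bounded, so
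$$\|u_{\rm B}-\tilde u\|_{\mathcal H}=O(\sigma^2). \tag{A.6}$$

Next let $m=\dim\mathcal Y$ and let $j(y,n)$ be the Jacobian of $(y,n)\mapsto y+n$, so that $j(y,0)=1$. The law of $\tilde y$ restricted to $G$ has density
$$(2\pi\sigma^2)^{-m/2}\int_{\mathcal S}\int_{n\perp T_y\mathcal S,\ \|n\|<\lambda\rho}p(y')\,j(y,n)\,e^{-\|y+n-y'\|^2/2\sigma^2}\,dn\,dy'$$
at $y\in\mathcal S$. The phase is at least $\|n\|^2+(1-\lambda)\|y'-y\|^2$. It vanishes at $(y',n)=(y,0)$, where its Hessian is $2I_m$. So this density is $p(y)+O(\sigma^2)$ uniformly in $y$, and the same holds after dividing by $\mathbb P(G)$.

On a connected Riemannian manifold, the Wasserstein-2 distance satisfies $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$ [27]. By the Poincaré inequality on $\mathcal S$, the law of $\tilde y$ given $G$ is therefore within $O(\sigma^2)$ of the law of $Au^\star$ in $W_2$. Use an optimal coupling on $G$ and an independent one on $G^c$. This produces $\bar v\sim\mathbb P_{\rm true}$, coupled with $b$, such that
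$$\mathbb E\|A\bar v-\tilde y\|^2=O(\sigma^4). \tag{A.7}$$

**Step 3.** Let $(b,v)\sim\pi_t$, where $T_{\pi_t}=z_t$, and put $e=\mathbb E\|v-\tilde u\|^2$. Then $\|z_t-\tilde u\|_{\mathcal H}^2\le e$ and $m_2-\|z_t\|_{\mathcal H}^2\le e$ by (2.2). Compare $z_t$ in (A.1) with $\mathbb E[\bar v\mid b]$, whose squared norm is at most $m_2$. This gives
$$t\,\mathbb E\|Av-b\|^2-e\le t\,\mathbb E\|A\bar v-b\|^2.$$
Subtract $t\,\mathbb E\|n\|^2$ from both sides. By (A.5) and (A.7), the right side becomes $O(\sigma^4)$. By (A.5) and (2.1), the left side becomes at least $(t\alpha(1-\lambda)-1)e-O(\sigma^4)$. Hence $e=O(\sigma^4)$. Together with (A.6), this proves the first claim.

**Step 4.** By (2.2), the errors of $z_t$ and $u_{\rm B}$ differ by $\|z_t-u_{\rm B}\|_{\mathcal H}^2=O(\sigma^4)$. Write $\varepsilon=\sigma\xi$. As $\sigma\to0$, the vector $(\tilde y-Au^\star)/\sigma$ converges to the component of $\xi$ tangent to $\mathcal S$. Fatou's lemma gives
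$$\liminf_{\sigma\to0}\sigma^{-2}\,\mathbb E\|\tilde u-u^\star\|^2\ge\frac{\dim\mathcal M}{\|A\|^2}.$$
By (A.6), the Bayes error is also at least of order $\sigma^2$, and the ratio estimate follows. ∎

### Theorem 3.8

*Training by (3.5) gives mean square error at most $CD\eta$.*

**Proof.** We verify Assumption 3.2 (Step 1) and bound its error terms (Step 2). Set
$$W=W_1(\widehat{\mathbb P}_N,\mathbb P_{\rm true}),\qquad\zeta_k=\sup_{c\in[-R,R]^N}\Big|\frac1S\sum_if_c(u^k(b_i))-\mathbb E_bf_c(u^k(b))\Big|.$$

**Step 1.** Each $f_c$ is a maximum of 1-Lipschitz affine functions, so $f_c\in\Gamma_c$. Also $f_0\ge0$, so $\beta_k\ge0$. Since $f_c(v_j)\le c_j$,
$$\beta_k\le\Delta(J_k,u^k)+\zeta_k+W.$$
For the lower bound, normalize $f^\star(0)=0$ and take $c_j=f^\star(v_j)\in[-R,R]$. Every supporting affine function of $f^\star$ is then feasible in the definition of $f_c$, so $f_c\ge f^\star$. Therefore
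$$\beta_k\ge\mathbb E_bf_c(u^k(b))-\zeta_k-\frac1N\sum_jf^\star(v_j)\ge\Delta(f^\star,u^k)-\zeta_k-W.$$
So Assumption 3.2 holds for every realization of the samples, with $\theta=1$ and $\eta_k=\zeta_k+W$.

**Step 2.** Condition on all samples drawn before iteration $k$. On the ball of radius $D$, each $f_c$ takes values in $[-R,2R+D]$, an interval of length at most $4D$. Moreover $|f_c-f_{c'}|\le\|c-c'\|_\infty$, and $[-R,R]^N$ has an $(R/S)$-net with $S^N$ points. Hoeffding's inequality and a union bound give
$$\mathbb P(\zeta_k>x+2R/S)\le2S^Ne^{-Sx^2/(8D^2)}.$$
Integrating this tail shows $\mathbb E\eta_k^2\le C_1\eta^2$ for an absolute constant $C_1$. By Theorem 3.3,
$$\mathbb E\|u^K-z\|_{\mathcal H}^2\le\frac{18D^2}K+2(K-1)C_1\eta^2\le(18+2C_1)D\eta.\qquad∎$$
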